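# How Many Outputs Can a Calibration Sample Support? Minimax Expected Volume of Distribution-Free Prediction Rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small distribution-free simultaneous prediction intervals for $d$ outputs can be, given $n$ calibration points and a miscoverage level $\alpha<1/2$. Size is measured by worst-case, scale-normalized expected volume under independent Gaussian errors with unknown scales. We prove that this quantity is infinite for every valid rectangular method beyond a critical dimension $2\alpha n^2+O(n)$, and we give a closed-form randomized method that reaches this dimension. The transductive standardization of Fan and Sesia (2025) reaches $\alpha n^2+O(n)$, and its data-splitting counterpart at most $n$. For fixed $\alpha$ and $n\log n\ll d\ll n^2$, our method improves on transductive standardization by an asymptotic factor $\sqrt e$ per side. This is optimal up to an explicit factor, which is below $1.00001$ at $\alpha=0.1$. If the Gaussian errors may be arbitrarily correlated, the critical dimension drops to $(1+o(1))\alpha n^2$.

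## 1 Introduction

### 1.1 Motivation and Preview of Contributions

Suppose that a model predicts many quantities at once, each in its own units, and that only a small labeled sample is available to calibrate it. We want one interval per output, with joint coverage $1-\alpha$ under any data distribution. Bonferroni intervals are unbounded as soon as $d>\alpha(n+1)$. Fan and Sesia (2025) go much further with transductively standardized conformal prediction (TSCP), which uses the same sample to learn the scales and to calibrate the intervals. Their main simulations compare average volumes under independent Gaussian errors with unequal variances.

We ask how well any method can do in that comparison. The answer involves a *critical dimension*, beyond which the expected volume is infinite. Write $k=\lfloor\alpha(n+1)\rfloor$ and $\kappa=\alpha(n+1)-1$. Table 1 summarizes the finite-sample results, which hold for $n\ge3$ and $1/(n+1)<\alpha<1/2$.

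| Method | Finite if | Infinite if | Largest $d$ for $n=100$, $\alpha=0.1$ |
|---|---|---|---|
| Bonferroni | $d\le\alpha(n+1)$ | $d>\alpha(n+1)$ | 10 |
| Splitting, with $n_1$ points for the scales | | $d>n_1+1$ | at most 51 ($n_1=50$) |
| TSCP | $d<k(n-2)$ | $d>(k+1)(n-1)$ | 979 to 1089 |
| Algorithm 1 | $d+1<2\kappa(n-1)$ | | at least 1800 |
| Any valid rectangle | | $d>2\alpha n(n+1)$ | at most 2020 |

*Table 1: Finiteness of the worst-case normalized expected volume under independent Gaussian errors with unknown scales.*

Thus TSCP improves quadratically on splitting. To leading order, it can itself be improved by a factor of two and no more. We also determine the optimal expected volume below the critical dimension, for $d\gg n\log n$ and up to the factor mentioned in the abstract. Finally, we show that the factor of two is unavailable when the correlations are arbitrary.

Expected volume is sensitive to rare calibration samples, and these results describe how mildly a valid method can react to such samples. We do not claim a gain in typical widths.

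### 1.2 Related Works

The closest work is Fan and Sesia (2025), who prove coverage and compare volumes empirically. Sampson and Chan (2024) obtain rectangles with an additional split. Rousseau and Messoudi (2026) standardize transductively by quantiles, and Lützow et al. (2026) calibrate several shape parameters jointly. Our lower bound applies to every rectangular method with distribution-free coverage, however it is constructed. We are not aware of an earlier result identifying the critical dimension.

The efficiency of conformal sets has been studied asymptotically (Lei et al., 2013; Ohn, 2026), and Dhillon et al. (2024) give a finite-sample formula for the expected size under a fixed score. Hoff (2023) and Tibshirani et al. (2026) study optimality without a shape constraint. That constraint is essential here, because the critical dimension disappears without it (Section 4.1).

Our method builds on two existing tools. One is conformal e-prediction (Vovk, 2025; Gauthier et al., 2025), specifically the ratio of a score to the average score used by Balinsky and Balinsky (2024). The other is the randomized Markov inequality of Ramdas and Manole (2023). Viewing a threshold as a random price set by the other observations comes from auction theory (Goldberg et al., 2001). The lower bound uses a standard large-deviation change of measure. The new elements are the spreading of the randomization across outputs and a matching least favorable distribution.

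### 1.3 Outline

Section 2 states the problem. Section 3 presents the method and a general lower bound, and Section 4 derives the sharp limits. Section 5 discusses limitations. Longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Vector inequalities are coordinate-wise. Throughout, $n\ge3$ and $1/(n+1)<\alpha<1/2$, so that $\kappa>0$ and $1\le k<n$. The calibration residuals $E^1,\dots,E^n\in\mathbb R^d_+$ form the rows of a matrix whose columns are the outputs.

### 2.2 Setup and Data Assumptions

A *rule* maps the calibration residuals, and possibly independent randomness, to thresholds $W\in[0,\infty]^d$. With absolute residuals, these are the half-widths of the prediction intervals. A rule is *valid* if
$$\mathbb P[E^{n+1}\le W]\ge1-\alpha$$
whenever $E^1,\dots,E^{n+1}$ are i.i.d. from a law on $\mathbb R_+^d$ whose marginals are atomless with finite variance. This is weaker than validity under exchangeability, so our lower bounds cover both notions.

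Efficiency is evaluated in the model
$$E^i_j=\sigma_j|Z^i_j|,\qquad Z^i_j\overset{\text{iid}}{\sim}\mathcal N(0,1),\qquad\sigma\in(0,\infty)^d\text{ unknown}.\tag{1}$$
The *risk* of a rule is its worst-case normalized expected volume, expressed per side:
$$R(W)=\sup_\sigma\Big(\mathbb E_\sigma\prod_{j=1}^d\frac{W_j}{\sigma_j}\Big)^{1/d},$$
with $0\cdot\infty=0$. Let $R^*$ be the infimum of $R(W)$ over valid rules. For scale-equivariant rules, including all the specific rules below, the expectation does not depend on $\sigma$.

### 2.3 Existing Standardization Methods

Let $\hat\mu_j$ and $\hat\sigma_j$ be the mean and standard deviation of column $j$, with divisor $n$.

Given a candidate test residual $z\in\mathbb R^d_+$, the *transductive oracle* of Fan and Sesia standardizes each column using all $n+1$ rows. It scores each row by its largest standardized entry, and it accepts $z$ if at least $k$ calibration rows score at least as high as $z$. We use two properties of TSCP, established in Sections 3.3–3.4 of their paper.

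- Its closed rectangle contains every accepted $z$, except possibly on the finitely many hyperplanes that bound the cells of their partition.
- It lies inside their global-worst-case rectangle. The latter compares the score of $z$ with the $k$-th largest calibration score, after each calibration score has been maximized over all candidate test residuals.

Their *data-splitting* variant estimates the means and standard deviations from $n_1$ rows, where $2\le n_1<n$. It then calibrates the largest standardized residual on the remaining rows.

## 3 Methodology

### 3.1 High-Level Blueprint

We begin with the intuition. Suppose that $k$ calibration rows each contain one entry $t$ times larger than the rest of its column. Under (1), this has probability roughly $t^{-kn}$. A method with a common multiplier reacts by stretching every interval by a factor of about $t$. Its volume is then of order $t^d$, so the expectation diverges near $d=kn$.

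Validity does not require such a uniform reaction. If the thresholds are assigned to the outputs at random, their logarithms can be spread evenly between $0$ and $\log t$. This halves the log-volume.

### 3.2 Staggered Prediction Intervals

Define the nondecreasing function
$$\varphi(b)=\Big[\frac{n-1}{2}\log\frac1{1-b}-\log d\Big]_+,\qquad b\in[0,1).$$

**Algorithm 1 (Staggered intervals).**

1. Compute $N_j^2=\sum_{i=1}^n(E^i_j)^2$, $b_{ij}=(E^i_j)^2/N_j^2$ and $S=\sum_{i,j}\varphi(b_{ij})$.
2. Draw $U$ uniformly on $[0,1]$, and let $U_j$ be the fractional part of $U+j/d$.
3. Return
$$W^{\rm st}_j=N_j\Big[\exp\Big\{\frac{2(\log d+U_jS/\kappa)}{n-1}\Big\}-1\Big]^{1/2},\qquad j\in[d].$$

The algorithm costs $O(nd)$ and does not split the data.

**Theorem 1.** *If $E^1,\dots,E^{n+1}$ are exchangeable with almost surely positive entries, then $\mathbb P[E^{n+1}\le W^{\rm st}]\ge1-\alpha$.*

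*Proof.* For $i\in[n+1]$, let $\tilde b_{ij}=(E^i_j)^2/\sum_{l=1}^{n+1}(E^l_j)^2$ and $C_i=\sum_j\varphi(\tilde b_{ij})$. Put $C=\sum_{i=1}^{n+1}C_i$. Since $\tilde b_{ij}\le b_{ij}$ for $i\le n$, we have $S\ge C-C_{n+1}$.

By construction, $E^{n+1}_j>W_j^{\rm st}$ if and only if $\varphi(\tilde b_{n+1,j})>U_jS/\kappa$. Each $U_j$ is uniform. Given the data, a union bound therefore limits the miscoverage probability to
$$\min\Big\{1,\frac{\kappa C_{n+1}}{C-C_{n+1}}\Big\}\le(\kappa+1)\frac{C_{n+1}}{C},\tag{2}$$
where $0/0=0$. By exchangeability, the right side has mean at most $(\kappa+1)/(n+1)=\alpha$. ∎

Staggering has no first-order effect on typical widths. Under (1), Lemma 7 gives $\mathbb ES\le n$. Hence, for fixed $\alpha$, if $d\to\infty$ and $\log d=o(n)$, then $W^{\rm st}_j/\sigma_j=(1+o_{\mathbb P}(1))\sqrt{2\log d}$ uniformly in $j$. This matches the Gaussian Bonferroni intervals with known scales.

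### 3.3 A Lower Bound for All Rectangular Methods

A valid rule must also cover residuals that have occasional spikes in random coordinates. If the spike sizes are log-uniform, the chance of missing a spike is essentially linear in the log-volume of the rectangle, so no allocation of the widths has an advantage. A change of measure transfers this constraint back to (1). The cost of a spike of size $x$ turns out to be at most
$$h(x)=\frac{n+1}{2}\log\Big(1+\frac{x^2+2x}{n}\Big).$$
We write $H(a)=\int_1^ah(x)\,dx/x$.

**Proposition 2.** *Let $a>1$, $\beta>0$ and $a_0=\max\{1,ae^{-\beta/\alpha}\}$. If*
$$\alpha n\Big[H(a)+\frac{2\alpha}{1-2\alpha}H(a_0)\Big]\le\beta^2d,\tag{3}$$
*then every valid rule satisfies $R(W)^d\ge\frac{1-2\alpha}{5}\,(ae^{-2\beta})^d$.*

No symmetry or equivariance of the rule is required.

## 4 Sharp Limits on Expected Volume

### 4.1 The Critical Dimension

**Theorem 3.** *For the risk under model (1):*

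*(a) If $d>2\alpha n(n+1)$, every valid rule has infinite risk.*

*(b) If $d+1<2\kappa(n-1)$, Algorithm 1 has finite risk.*

*(c) TSCP has finite risk if $d<k(n-2)$, and infinite risk if $d>(k+1)(n-1)$.*

*(d) The data-splitting variant has infinite risk if $d>n_1+1$.*

Part (a) arises from three requirements acting together. Dropping any one of them permits finite expected volume for every $d$.

- *Unknown scales.* If $\sigma$ is known, calibrate $\max_jE_j/\sigma_j$.
- *Distribution-free coverage.* If coverage is needed only under (1), use Student-$t$ intervals with a Bonferroni correction.
- *Rectangular shape.* The set $\{z\ge0:\sum_j\varphi(z_j^2/(z_j^2+N_j^2))\le S/\kappa\}$ is valid, because a miss makes the right side of (2) exceed one. On this set, $\prod_j(1+z_j^2/N_j^2)\le\Lambda$, where $\Lambda=\exp\{2(d\log d+S/\kappa)/(n-1)\}$. Its volume is therefore at most $\Lambda\prod_j(\pi N_j/2)$. By Lemma 7, this has finite mean provided $\kappa(n-1)>2$.

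### 4.2 The Optimal Volume Below the Critical Dimension

Define
$$D(s)=\int_0^s\frac{u\,du}{1-e^{-u}},\qquad\rho(c)=\sup_{s>0}\sqrt{e^s-1}\;e^{-\sqrt{D(s)/c}},\qquad\delta_\alpha=\frac{\alpha e^{-1/\alpha}}{1-2\alpha}.$$

**Theorem 4.** *Fix $\alpha<1/2$ and $c_0<2$. Let $n\to\infty$ with $d/(n\log n)\to\infty$ and $c:=d/(\alpha n^2)\le c_0$. Then, under model (1),*
$$(e^{-\delta_\alpha}-o(1))\sqrt n\,\rho(c)\le R^*\le R(W^{\rm st})\le(1+o(1))\sqrt n\,\rho(c).\tag{4}$$
*If moreover $c\to0$, then*
$$\sqrt n\,\rho(c)\sim\frac1e\sqrt{\frac d{\alpha n}},\qquad\text{whereas}\qquad R(W^{\rm TSCP})\sim\frac1{\sqrt e}\sqrt{\frac d{\alpha n}}.\tag{5}$$

Since $\delta_{0.1}<6\times10^{-6}$, the two sides of (4) nearly coincide at 90% coverage. In the regime of (5), Algorithm 1 reduces the expected volume of TSCP by a factor of at least $e^{d/2-o(d)}$. No valid rule reduces it by more than $e^{(1/2+\delta_\alpha)d+o(d)}$.

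### 4.3 Correlated Outputs

Now let $E^i$ be the coordinate-wise absolute value of a $\mathcal N(0,\Sigma)$ vector. Define $R^{\rm cor}$ like $R$, with $\sigma_j^2=\Sigma_{jj}$ and the supremum taken over all positive definite $\Sigma$.

Consider the following uncentered relative of TSCP:
$$W_j=TN_j,\qquad T=k\text{-th largest of }\Big\{\max_j\sqrt{b_{ij}/(1-b_{ij})}\Big\}_{i\in[n]}.\tag{6}$$

**Theorem 5.** *Rule (6) is valid, and it has $R^{\rm cor}<\infty$ if $d<k(n-1)$. Conversely, for every $\varepsilon>0$ and $n\ge n_0(\alpha,\varepsilon)$, every valid rule has $R^{\rm cor}=\infty$ if $d>(1+\varepsilon)\alpha n^2$.*

Under arbitrary correlation, a common multiplier therefore reaches the optimal critical dimension to leading order.

## 5 Discussion and Future Work

Under model (1) and for fixed $\alpha$, about $\sqrt{d/(2\alpha)}$ calibration points are necessary and sufficient for finite risk as $d$ grows. TSCP needs about $\sqrt{d/\alpha}$, and its data-splitting variant needs at least $d$. This gives theoretical support for avoiding the split, and it bounds what remains to be gained.

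Algorithm 1 is randomized, and its advantage is proved only under (1), with many more outputs than calibration points. Two gaps remain in the independent case: the $O(n)$ term in the critical dimension and the factor $e^{\delta_\alpha}$ in (4). Under arbitrary correlation, we have not determined the optimal risk below the critical dimension. The results also suggest reporting log-volumes in experiments with many outputs, since an average of volumes may be estimating an infinite quantity.

## Appendix: Mathematical Proofs

We use three standard facts.

- If $Q\ll P$, $\ell=\log(dQ/dP)$, $V\ge0$ and $Q(\mathcal G)>0$, then Jensen's inequality gives
$$\mathbb E_PV\ge Q(\mathcal G)\exp\mathbb E_Q[\log V-\ell\mid\mathcal G].\tag{S1}$$
- A $\mathrm{Beta}(1/2,m)$ variable exceeds $x$ with probability at most $(1-x)^m$, by comparison with $\mathrm{Beta}(1,m)$.
- A 1-Lipschitz function $F$ of a standard Gaussian vector has variance at most one, and $\mathbb P[F\ge\mathbb EF+u]\le e^{-u^2/2}$ for $u\ge0$ (Boucheron et al., 2013).

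When analyzing an equivariant rule, we take $\sigma_j=1$.

### A.1 Auxiliary Lemmas

Let $g(s)=\frac12\log(e^s-1)$ and $\bar g(s)=\int_0^1g(us)\,du$. Write $2g(s)=\log s+\gamma(s)$, where $\gamma(s)=\log\{(e^s-1)/s\}$. As the cumulant generating function of a uniform variable, $\gamma$ is convex, with $\gamma(0)=0$ and $\gamma(s)\ge0$ for $s\ge0$.

**Lemma 6.**

*(i) For all $s,c>0$, we have $\bar g(s)\le\log\rho(c)+s/(2c)$.*

*(ii) The function $\rho(c)/\sqrt c$ is positive and continuous on $(0,2)$, and tends to $1/e$ as $c\to0$.*

*(iii) For $c\le c_0<2$, the supremum defining $\rho(c)$ is attained at some $s\ge c$, bounded in terms of $c_0$. It satisfies $s^2=cD(s)$ and $D(s)/s\ge1+\gamma(s)/2$.*

*Proof.* Since $D'(s)=2sg'(s)$, integration by parts gives $\bar g=g-D/(2s)$. Part (i) follows from $D/(2s)+s/(2c)\ge\sqrt{D/c}$.

Next, $\max\{s,s^2/2\}\le D(s)\le s^2/2+\pi^2/6$. Hence $g\le s/2\le\sqrt{D/2}$, and
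$$g(s)-\sqrt{D(s)/c}\le-(c^{-1/2}-2^{-1/2})\sqrt{D(s)}.\tag{S2}$$
So $\log\rho$ is finite for $c\le2$. It is convex in $c^{-1/2}$ and therefore continuous on $(0,2)$. As $c\to0$, (S2) shows that values $s\ge\varepsilon$ contribute $o(\sqrt c)$ to the supremum. For $s\le\varepsilon$, both $e^s-1$ and $D(s)$ equal $(1+O(\varepsilon))s$. Since $\sup_s\sqrt s\,e^{-\sqrt{s/c}}=\sqrt c/e$, part (ii) follows.

For $c<2$, the objective vanishes as $s\to0$ and as $s\to\infty$. Its first-order condition is $s^2=cD(s)$. The bounds on $D$ then give $s\ge c$ and $s^2(1-c/2)\le c\pi^2/6$. Finally, by convexity,
$$D(s)/s=2(g-\bar g)(s)=1+\gamma(s)-\int_0^1\gamma(us)\,du\ge1+\gamma(s)/2.\qquad∎$$

**Lemma 7.** *Under (1), $S$ is independent of $(N_j)_j$ and $\mathbb ES\le n$. Moreover, $\mathbb Ee^{\theta S}\le e^{n\theta/(1-\theta)}$ for $0\le\theta<1$.*

*Proof.* The vectors $(b_{ij})_{i\in[n]}$ are $\mathrm{Dirichlet}(1/2,\dots,1/2)$, independent of each other and of the norms. The Beta bound gives $\mathbb P[\varphi(b_{ij})>u]\le e^{-u}/d$ for $u\ge0$. Thus $\mathbb E\varphi(b_{ij})\le1/d$ and $\mathbb Ee^{\theta\varphi(b_{ij})}\le1+\theta/\{(1-\theta)d\}$.

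The other entries of column $j$ equal $1-b_{ij}$ times a vector independent of $b_{ij}$. The conditional mean of any increasing function of those entries is therefore decreasing in $b_{ij}$. Applying Chebyshev's covariance inequality one entry at a time gives $\mathbb Ee^{\theta S}\le\prod_{i,j}\mathbb Ee^{\theta\varphi(b_{ij})}$, and the claim follows. ∎

For the next lemma, let $t_{ij}(z)$ be $E^i_j$ standardized by the mean and standard deviation (divisor $n$) of column $j$ *after $E^i_j$ has been replaced by $z$*. Define also
$$q_{ij}=\frac{(E^i_j-\hat\mu_j)^2}{n\hat\sigma_j^2},\qquad q'_{ij}=\frac{nq_{ij}}{n-1},\qquad r_{ij}=\Big(\frac{n^2}{n-1}\cdot\frac{q'_{ij}}{1-q'_{ij}}\Big)^{1/2}.$$
Note that $\sum_iq_{ij}=1$. Let $q$ and $r$ be the $k$-th largest row maxima of $(q_{ij})$ and $(r_{ij})$.

**Lemma 8.** *Let $W$ be the TSCP thresholds.*

*(i) If $d\ge k+1$ and $t_{ii}(0)\ge t>0$ for all $i\le k+1$, then $W_j\ge\hat\mu_j+t\hat\sigma_j$ for all $j$.*

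*(ii) For all $j$, we have $W_j\le\hat\mu_j+(r+1)\hat\sigma_j$.*

*(iii) Under (1), $\mathbb P[r>t]\le(4nd)^k(8n/t^2)^{k(n-2)/2}$ for $t\ge\sqrt{8n}$.*

*Proof.* Suppose that one of the $n+1$ entries of an augmented column has value $x$ when standardized by the other $n$. Its oracle-standardized value is then
$$f(x)=\frac n{n+1}\cdot\frac{x}{\sqrt{1+x^2/(n+1)}},$$
which is strictly increasing in $x$.

(i) Take $z_j=\hat\mu_j+x\hat\sigma_j$ with $0<x<t$, and $z_l=0$ for $l\ne j$. The score of $z$ is $f(x)$. Every row $i\le k+1$ with $i\ne j$ has score at least $f(t)>f(x)$. So the oracle accepts a neighborhood of $z$ in $\mathbb R^d_+$, and $z$ lies in the closed TSCP rectangle. Let $x\uparrow t$.

(ii) Let $m$ and $V$ be the mean and centered sum of squares of column $j$ without entry $i$. Then $r_{ij}=\sqrt n\,|E^i_j-m|/\sqrt V$. Inserting $z$ moves the mean by $(z-m)/n$ and adds $\frac{n-1}n(z-m)^2$ to $V$. Hence $t_{ij}(z)\le r_{ij}+(n-1)^{-1/2}$ for every $z$. The global-worst-case score threshold is therefore at most $f(r+1)$.

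(iii) For a standard Gaussian column, $q'_{ij}$ is $\mathrm{Beta}(1/2,(n-2)/2)$. The density of a half-normal column is at most $2^n$ times the Gaussian density, so
$$\mathbb P[r_{ij}>t]\le2^n\{1+(n-1)t^2/n^2\}^{-(n-2)/2}\le4(8n/t^2)^{(n-2)/2}.$$
If $r_{ij}>\sqrt{8n}$ then $q_{ij}>1/2$, which can happen only once per column. Thus $r>t$ requires exceedances in $k$ distinct columns. Independence and a union bound complete the proof. ∎

### A.2 Proofs of Main Results

**Proof of Proposition 2.** Put $\lambda=\alpha/\beta$.

*Step 1: the alternative distribution.* Give each row two independent kinds of spikes, each placed in an independent uniformly chosen coordinate.

- With probability $\lambda\log(a/a_0)\le1$, there is one large spike, with size log-uniform on $[a_0,a]$.
- The sizes of the small spikes form a Poisson process on $[1,a_0]$ with intensity $\frac{\lambda}{1-2\alpha}\frac{dx}x$.

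Let $A^i_j$ be the largest spike in cell $(i,j)$, or zero if there is none. Set $E^i_j=A^i_j+|Z^i_j|$, and call the joint law $Q$. The rows are i.i.d. with atomless marginals of finite variance. Let $M(w)$ be the probability that a fresh row falls outside $[0,w]$. Validity gives $\mathbb E_QM(W)\le\alpha$.

*Step 2: coverage forces volume.* We claim that $M=M(w)\le2\alpha$ implies
$$\sum_j\log w_j\ge d(\log a-M/\lambda)+\log(1-2\alpha).\tag{S3}$$
Define
$$u=\frac\lambda d\sum_j\int_{a_0}^a\mathbb 1\{x>w_j\}\frac{dx}x,\qquad u'=\frac\lambda d\sum_j\int_1^{a_0}\mathbb 1\{x>w_j\}\frac{dx}x.$$
Covering a row requires covering all its spikes, so $1-M\le(1-u)e^{-u'/(1-2\alpha)}$. Thus $u\le M$, and
$$u'\le(1-2\alpha)\log\frac{1-u}{1-M}\le(1-2\alpha)\frac{M-u}{1-M}\le M-u.$$
It follows that
$$M\ge u+u'\ge\lambda\Big(\log a-\frac1d\sum_j\log\max\{w_j,1\}\Big).$$
Covering a row also requires $|Z_j|\le w_j$ for all $j$, so $\prod_j\min\{w_j,1\}\ge1-2\alpha$. These two bounds give (S3).

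*Step 3: change of measure.* Define
$$\sigma_j^2=\frac1n\sum_i\mathbb E_Q[(E^i_j)^2\mid A],\qquad\text{so that}\qquad1\le\sigma_j^2\le1+\frac1n\sum_i\{(A^i_j)^2+2A^i_j\}.$$
Under $P$, let $A$ and the rule's randomness have the same law as under $Q$, and let the residuals follow (1) with these scales. The rule does not observe $A$. Conditioning on $A$ therefore gives $\mathbb E_P\prod_j(W_j/\sigma_j)\le R(W)^d$.

The log-likelihood ratio is
$$\ell=\sum_{i,j}\Big\{\log\sigma_j+\frac{(E^i_j)^2}{2\sigma_j^2}-\frac{(E^i_j-A^i_j)^2}{2}\Big\},$$
so $\mathbb E_Q[\ell\mid A]=n\sum_j\log\sigma_j$. Put $L=\ell+\sum_j\log\sigma_j$. By subadditivity of $\log(1+x)$ and by (3),
$$\mathbb E_QL\le\mathbb E_Q\sum_{i,j}h(A^i_j)\le n\lambda\Big[H(a)+\frac{2\alpha}{1-2\alpha}H(a_0)\Big]\le\beta d.$$
The negative part of $L$ has mean at most $1/e$, because $L\ge\ell$ and $x\log(1/x)\le1/e$.

Let $\mathcal G=\{M(W)\le2\alpha\}$ and $p=Q(\mathcal G)$. Then $p\ge1/2$, and $\mathbb E_Q[M(W)\mathbb 1_{\mathcal G}]\le\alpha-2\alpha(1-p)$. Consequently,
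$$\mathbb E_Q\Big[\frac d\lambda M(W)+L\,\Big|\,\mathcal G\Big]\le\frac{\beta d(2p-1)+\beta d+1/e}{p}\le2\beta d+\frac2e.$$
Combining (S1) and (S3), and using $2e^{2/e}<5$, proves the result. ∎

**Proof of Theorem 3.**

(a) Choose $\eta\in(\alpha,1/2)$ with $\eta^2d>\alpha n(n+1)/2$, and set $\beta=\eta\log a$. Then $a_0=1$. As $a\to\infty$, we have $H(a)\sim\frac{n+1}2\log^2a$, so (3) eventually holds. Proposition 2 bounds the risk below by a constant times $a^{1-2\eta}$, which diverges.

(b) Write
$$\log(W_j^{\rm st}/N_j)=g(t+U_js),\qquad t=\frac{2\log d}{n-1},\qquad s=\frac{2S}{\kappa(n-1)}.\tag{S4}$$
The $j$-th smallest of $U_1,\dots,U_d$ is at most $j/d$, and $g(x)\le x/2$. Hence
$$\sum_jg(t+U_js)\le\frac{d\,t}2+\frac{(d+1)S}{2\kappa(n-1)}.$$
The coefficient of $S$ is below one, so Lemma 7 applies.

(c) By Lemma 8(ii), $W_j\le(r+2)N_j$. The norms have all moments. By Lemma 8(iii), $r$ has all moments of order below $k(n-2)$. Hölder's inequality gives finiteness.

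For divergence, consider the following event. In each column $i\le k+1$, we have $E^i_i\in[1,2]$ and all other entries are at most $1/t$. In each remaining column, $\hat\sigma_j\ge1$. As $t\to\infty$, this event has probability of order $t^{-(k+1)(n-1)}$. On it, $t_{ii}(0)\ge t-1$ and every $\hat\sigma_j$ is bounded away from zero. By Lemma 8(i), the volume is at least a constant times $t^d$.

(d) In column 1, let the $n_1$ entries used for scaling be at most $1/t$, and let the others be at least $1$. In every other column, let the estimated standard deviation be at least $1$. This event has probability of order $t^{-n_1}$. On it, every calibration score is at least the standardized value of $1$ in column 1, which is at least $t-1$. Thus $W_1\ge1$ and $W_j\ge t-1$ for $j>1$. The expected volume diverges if $d-1>n_1$. ∎

**Proof of Theorem 4.** The first relation in (5) is Lemma 6(ii). Four bounds remain.

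*Lower bound in (4).* Take $s$ from Lemma 6(iii), and put
$$a^2=n(e^s-1),\qquad\beta_0=\frac{D(s)}{2s}=\frac12\sqrt{D(s)/c}.$$
Then $ae^{-2\beta_0}=\sqrt n\rho(c)$, the quantity $\beta_0$ is bounded, and $a^2\asymp nD(s)\ge nc\to\infty$.

Substituting $u=\log(1+x^2/n)$ gives
$$\int_0^a\frac n2\log(1+x^2/n)\,\frac{dx}x=\frac{nD(s)}4.$$
For $x\ge1/\varepsilon$, the function $h(x)$ is at most $(1+2\varepsilon)\frac{n+1}2\log(1+x^2/n)$. Smaller values of $x$ contribute $O_\varepsilon(1)$ to $H$. For any $\beta\ge\beta_0$, we deduce
$$H(a)\le\frac{nD(s)}4+o(a^2),\qquad H(a_0)\le\frac{a^2}4e^{-2\beta_0/\alpha}+o(a^2).$$
Since $1/c=2\beta_0/s$, the left side of (3) divided by $d$ is at most
$$\beta_0^2+\frac{\alpha\beta_0}{1-2\alpha}\,e^{\gamma(s)-2\beta_0/\alpha}+o(1)\le\beta_0^2+\beta_0\delta_\alpha+o(1).$$
The last step uses $2\beta_0\ge1+\gamma(s)/2$ and $\alpha<1/2$. For any $\varepsilon>0$, condition (3) therefore eventually holds with $\beta=\beta_0+\delta_\alpha/2+\varepsilon$. Apply Proposition 2 and let $\varepsilon\to0$.

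*Upper bound in (4).* Use the notation of (S4). Fix $\varepsilon>0$ with $(1+3\varepsilon)c_0<2$. Put $s'=s+t/\varepsilon$ and $c'=(1+3\varepsilon)c$. For $d\ge1/\varepsilon$,
$$\frac1d\sum_jg(t+U_js)\le\int_0^1g((u+\varepsilon)s')\,du\le\bar g((1+2\varepsilon)s')+\eta_\varepsilon,$$
where $\eta_\varepsilon=\frac12\int_0^1\log(1+\varepsilon/u)\,du\to0$ as $\varepsilon\to0$. The first inequality uses the monotonicity of $g$. For the second, write $2g=\log+\gamma$. The logarithm contributes at most $\eta_\varepsilon$, and the average of the convex function $\gamma$ increases when an interval is enlarged about its midpoint.

Lemma 6(i) now gives
$$\sum_jg(t+U_js)\le d\{\log\rho(c')+\eta_\varepsilon\}+\theta S+O_\varepsilon(n\log d),\qquad\theta=\frac{1+2\varepsilon}{1+3\varepsilon}\cdot\frac{\alpha n^2}{\kappa(n-1)}.$$
Here $\theta$ has a limit below one, and $n\log d=o(d)$. Lemma 7 and $\mathbb EN_j\le\sqrt n$ yield
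$$R(W^{\rm st})\le(1+o(1))\,e^{\eta_\varepsilon}\sqrt n\,\rho(c').$$
Let $\varepsilon\to0$, using Lemma 6(ii).

*Lower bound for TSCP.* Let $v=1-2/\pi$ be the half-normal variance, and let $x=\sqrt{d/k}\to\infty$. The event that $E^i_i\ge x$ for all $i\le k+1$ has probability $e^{-d/2+o(d)}$.

Independently, with probability tending to one, the remaining entries of every column have mean and variance within $o(1)$ of the population values. This follows from Bernstein's inequality and a union bound, since $d\le n^2$. On both events, $t_{ii}(0)\ge(1-o(1))x/\sqrt v$ and $\hat\sigma_j\ge(1-o(1))\sqrt v$. Lemma 8(i) gives $W_j\ge(1-o(1))x$ for all $j$. The risk is therefore at least $(1-o(1))\sqrt{d/(ek)}$.

*Upper bound for TSCP.* Fix a small $\varepsilon>0$, and put
$$\theta=(1-\varepsilon)v/2,\qquad\tau=2\log n,\qquad\Gamma_j=\sum_i(\theta nq_{ij}-\tau)_+.$$
We first show that
$$\mathbb Ee^{(1+\varepsilon)\Gamma_j}\to1.\tag{S5}$$

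Fix $I\subset[n]$ with $1\le|I|=m\le n/\tau$. Let $q_I=\sum_{i\in I}q_{ij}$, and let $y$ be the centered $j$-th column. For $x\in[0,1]$, the event $q_I\ge x$ is the event $F\ge0$, where
$$F=\sqrt{1-x}\,\|y_I\|-\sqrt x\,\|y_{I^c}\|.$$
This is a 1-Lipschitz function of the underlying Gaussian column. We have $\mathbb E\|y_I\|\le\sqrt m$. Since $\|y_{I^c}\|$ has variance at most one, we also have $\mathbb E\|y_{I^c}\|\ge(1-o(1))\sqrt{vn}$, uniformly in $I$. Gaussian concentration gives
$$\mathbb P[q_I\ge x]\le\exp\Big\{-\tfrac12\big((1-o(1))\sqrt{vnx}-\sqrt m\big)_+^2\Big\}.$$
Integrating this tail gives $\mathbb E\exp\{(1-\varepsilon^2)vnq_I/2\}\le C_\varepsilon^m$ for large $n$. At most $n/\tau$ terms of $\Gamma_j$ are positive. Summing over the possible sets of positive terms,
$$1\le\mathbb Ee^{(1+\varepsilon)\Gamma_j}\le(1+C_\varepsilon e^{-\tau})^n\to1,$$
which proves (S5).

Let $Y_j=\hat\sigma_j+(\hat\mu_j+\hat\sigma_j)/\sqrt{\log n}$ and $\bar r=\max\{r,\sqrt{\log n}\}$. Lemma 8(ii) gives $W_j\le Y_j\bar r$. Since $Y_j\to\sqrt v$ in every $L^p$, Hölder's inequality and (S5) give
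$$\mathbb E[Y_je^{\Gamma_j}]\le\sqrt v+o(1),\qquad\mathbb E[Y_j^2e^{\Gamma_j}]=O(1).$$
The pairs $(Y_j,\Gamma_j)$ are independent, and $\sum_j\Gamma_j\ge k(\theta nq-\tau)$. We split the expected volume according to $q$.

On $\{q\le\varepsilon\}$, for large $n$, we have $\bar r^2\le(1+O(\varepsilon))X$ with $X=nq+\log n$. Moreover,
$$X^{d/2}\le\Big(\frac d{2e\theta k}\Big)^{d/2}e^{\theta kX},\qquad\theta kX\le\sum_j\Gamma_j+3k\log n.$$
Since $k\log n=o(d)$, this event contributes at most $\{(1+O(\varepsilon))\sqrt{d/(ek)}\}^d$.

For $\{q>\varepsilon\}$, note that eventually $4d\le k(n-2)$. Lemma 8(iii) then gives $\mathbb E\bar r^{2d}\le(C\sqrt n)^{2d}$. The indicator of this event is at most $\exp\{\sum_j\Gamma_j-k(\theta\varepsilon n-\tau)\}$. By Cauchy–Schwarz, its contribution is at most
$$(C'\sqrt n)^d\,e^{-k(\theta\varepsilon n-\tau)/2}.$$
The $d$-th root of this bound is $o(\sqrt{d/k})$, because $kn/d\to\infty$. Letting $\varepsilon\to0$ and using $k\sim\alpha n$ completes the proof. ∎

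**Proof of Theorem 5.**

*Validity.* In the augmented sample, score each row by the largest ratio of one of its entries to the norm of the other $n$ entries in that column. The calibration scores are at most those in (6). A miss therefore requires the test score to exceed the $k$-th largest calibration score. This has probability at most $k/(n+1)\le\alpha$.

*Finiteness.* For $t>1$, the event $T>t$ requires $k$ distinct columns of the signed Gaussian matrix to lie within angle $1/t$ of $k$ distinct coordinate axes. Fix these columns and axes, and reveal the columns in turn.

Given the earlier columns, the next one is an isotropic Gaussian vector whose mean lies in their span $\mathcal V$. Suppose that the earlier columns are near their axes and that $t$ is large. For the next column to be near its own axis, two conditions are necessary:

- its component in $\mathcal V^\perp$ lies within angle $C/t$ of a fixed line;
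- its component in $\mathcal V$ is at most $C/t$ times as long as its component in $\mathcal V^\perp$.

The two components are independent. Shifting a centered Gaussian cannot increase the mass of a centered ball (Anderson, 1955). The conditional probability of these conditions is thus at most its value for mean zero, which is $O(t^{-(n-1)})$.

Hence $\mathbb P[T>t]\le C_{n,d}\,t^{-k(n-1)}$, uniformly in $\Sigma$. The norms have all moments, also uniformly in $\Sigma$ when $\Sigma_{jj}=1$. Hölder's inequality gives finiteness.

*Lower bound.* We may assume $\varepsilon<1$. Fix $\alpha<\alpha'<p<(1+\varepsilon/2)\alpha$, and let $m=\lceil\sqrt n\rceil$. Independently for each row, with probability $p$, let $A^i$ equal $a$ on $m$ coordinates drawn uniformly with replacement and zero elsewhere. Otherwise let $A^i=0$. Let $J$ be the number of nonzero rows.

Under $Q$, set $Y^i=A^i+Z^i$. Under $P$, given $A$, draw the $Y^i$ independently from $\mathcal N(0,\Sigma)$, where $\Sigma=I+\frac1n\sum_iA^i(A^i)^\top$. In both cases the rule observes $|Y^i|$. The log-likelihood ratio satisfies
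$$\ell\le\frac n2\log\det\Sigma+\frac12\sum_i(Y^i)^\top\Sigma^{-1}Y^i,$$
and the last term is nonnegative with $Q$-mean $nd/2$. Also,
$$\log\det\Sigma\le J\log(1+ma^2),\qquad\sum_j\log\Sigma_{jj}\le mJ\log(1+a^2).$$

Let $M$ denote miscoverage under $Q$, and let $\mathcal G=\{M(W)\le\alpha',\ J\le(1+\varepsilon/2)\alpha n\}$. By Markov's inequality and the law of large numbers, $Q(\mathcal G)$ is bounded away from zero for large $n$, uniformly in $a$ and $d$.

On $\mathcal G$, we have $\prod_j\min\{W_j,1\}\ge1-\alpha'$. The fraction $\xi$ of thresholds below $a/2$ satisfies
$$p\{1-(1-\xi)^m\}\,\mathbb P[Z>-a/2]\le\alpha'.$$
For large $a$ this forces $\xi\le C/m$, where $C$ depends only on $p$ and $\alpha'$. Applying (S1) with $n$ and $d$ fixed gives, as $a\to\infty$,
$$d\log R^{\rm cor}(W)\ge\big[d(1-C/m)-(1+\varepsilon/2)\alpha n(n+m)\big]\log a-O(1).$$
The bracket is positive when $d>(1+\varepsilon)\alpha n^2$ and $n$ is large enough, so the risk is infinite. ∎
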